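# The feasibility threshold of the uniform transportation problem with exclusionary side constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the Transportation Problem with Exclusionary Side Constraints (TPESC) in the uniform case, where the $n$ supply nodes have equal supplies and the $k$ demand nodes have equal demands. We ask how many exclusions a supply node may have at each demand node before feasibility can fail, and we determine this threshold for all $n$ and $k$, up to an error $o(n)$. It depends discontinuously on the fractional part of $n/k$. For bounded $n/k\ge 2$, the threshold is asymptotically $k$, as in the Hajnal–Szemerédi theorem, if this fractional part is zero or a unit fraction. Otherwise it is smaller by an explicit factor.

Keywords: Transportation problem; Exclusionary side constraints; Feasibility; Equitable coloring

## 1 Introduction

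An ordinary transportation problem has a solution whenever total supply equals total demand. The north-west corner rule finds one, by lining up the supply nodes and filling the demand nodes one after another. This guarantee is lost in the transportation problem with exclusionary side constraints (TPESC), where each demand node lists pairs of supply nodes that may not both deliver to it.

TPESC goes back to Cao [5], who used it to model container storage. Goossens and Spieksma [8] showed that it is NP-complete already for two demand nodes, and Ficker et al. [7] studied its complexity for various classes of conflict graphs. All costs in the reductions of [8] are zero, so the difficulty lies in finding any solution at all. In this paper we ask how sparse the exclusions must be for a solution to be guaranteed, when all supplies are equal and all demands are equal.

The answer is known when each demand is a whole number of supplies. If the $k$ demand nodes have the same exclusions, the theorem of Hajnal and Szemerédi [9] allows $k-1$ exclusions per supply node, which is best possible. Montgomery et al. [15] proved the asymptotic analogue for different exclusions. There are also versions with unequal class sizes (Birken [3]) and with approximately balanced weights (Barman and Viswanathan [2]). In none of these is a supply node split. For every other ratio of demand to supply, splitting is unavoidable, and we know of no earlier work on the threshold.

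### 1.1 Problem Statement

There is a set $S$ of $n$ supply nodes, each with supply 1, and a set $D$ of $k$ demand nodes, each with demand $r=n/k$. For each $j\in D$, the exclusionary set $F_j$ is a graph on $S$, and two nodes adjacent in $F_j$ are said to *conflict at* $j$. An instance is *feasible* if all supply can be shipped, meeting every demand exactly, so that no $j$ receives positive amounts from two nodes that conflict at $j$. We call such instances *uniform*. Amounts may be fractional. If the data are scaled to integers, a feasible instance also has an integral solution, by the integrality of the ordinary problem.

The *conflict degree* of an instance is the largest degree in any $F_j$. Let $\Delta^*(n,k)$ be the largest $\Delta$ such that all uniform instances of conflict degree at most $\Delta$ are feasible. Let $\Delta^*_c(n,k)$ be the same quantity for common exclusionary sets, that is, when all $F_j$ are equal. Clearly $\Delta^*\le\Delta^*_c$. If $n$ divides $k$, every instance is feasible, so we assume throughout that it does not.

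### 1.2 Our results

For $r>1$ write $r=m+\theta$, with $m$ an integer and $0\le\theta<1$. If $\theta>0$, put $b=\lceil 1/\theta\rceil$. We call $r$ *harmonic* if $\theta\in\{0,\frac12,\frac13,\ldots\}$. Define

$$
\tau(n,k)=\begin{cases} n/2 & \text{if } r<1,\\[2pt] k & \text{if } r\ge2 \text{ and } r \text{ is harmonic},\\[2pt] \dfrac{m+1/b}{m+1}\,k & \text{otherwise.}\end{cases}
$$

Our main result (Theorems 2.1 and 3.4) is that, uniformly in $k$,

$$
\tau(n,k)-o(n)\le\Delta^*(n,k)\le\Delta^*_c(n,k)\le\tau(n,k).
$$

When $n/k$ is bounded, this determines both thresholds asymptotically. For common exclusionary sets and a fixed non-harmonic ratio $r>1$, the error is only a constant (Section 2). For $r<1$, both thresholds are determined to within one (Section 3).

A single supply node can change the threshold by a linear amount. If $k$ is a large multiple of 3 and $n=7k/3$, then $\tau=k$. With one supply node more, $\tau=7k/9$, and with one fewer, $\tau=3k/4$.

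For comparison, the north-west corner rule together with the bandwidth theorem [4] handles common exclusionary sets of degree up to about $n/(m+2)$. For non-harmonic $r>1$ this is less than $\tau$. We do better by collecting the fractional remainders on as few supply nodes as possible, and then applying the tiling theorems of Komlós [12] and of Kühn and Osthus [13].

## 2 Uniform TPESC with common exclusionary sets

We first exhibit infeasible instances. We then describe a modified north-west corner rule, and use it to show that for a fixed non-harmonic ratio these instances are optimal up to a constant.

**Theorem 2.1** *For $n\ge3$ we have $\Delta^*_c(n,k)\le\tau(n,k)$.*

Proof. If $r\ge2$ is harmonic, let the exclusions form a clique on $k+1$ nodes. It has degree $k$, and its nodes need $k+1$ different demand nodes.

Next let $r<1$ or $r=1+1/b$, so that $\tau=n/2$. As $1/r$ is not an integer, some $x\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ is not an integer multiple of $r$. Let the exclusions form a complete bipartite graph with sides of sizes $x$ and $n-x$. Every demand node must be served from one side only, so the instance is infeasible. Its degree is at most $\lfloor n/2\rfloor+1$.

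Finally, let $r>1$ be non-harmonic. Then $n-km=k\theta>k/b$, so we can choose $N=km+\lfloor k/b\rfloor+1$ supply nodes. Divide them into $m+1$ cliques of nearly equal size, and impose no other exclusions. The degree is $\lfloor (N-1)/(m+1)\rfloor\le\tau$.

Suppose that a solution exists, and consider the bipartite graph of positive shipments from the chosen nodes to $D$. Take a component with $v$ supply nodes and $\beta$ demand nodes. Each demand node has degree at most $m+1$, so connectivity gives $v+\beta-1\le(m+1)\beta$, that is, $v\le\beta m+1$. Also $v\le\beta r$. If $v=\beta m+1$, then $\beta\theta\ge1$ and hence $\beta\ge b$. In all cases $v\le\beta(m+1/b)$. Summing over the components gives $N\le k(m+1/b)$, a contradiction. ∎

To construct solutions, we start from a solution of the ordinary problem. We call its supply nodes *positions*, and the set of positions serving one demand node a *bin*. The family of bins is a *pattern*. An *embedding* of a pattern maps the positions bijectively to $S$ and the bins bijectively to $D$, so that the positions of a bin do not conflict at its demand node. A uniform instance is feasible as soon as some pattern can be embedded.

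Two positions are *adjacent* if they share a bin, and colorings are proper colorings of this graph. All our patterns are *acyclic*, meaning that the incidence graph of positions and bins is a forest. We can then go through the positions *outward* from a root in each component, so that the earlier neighbors of any position lie in a single bin.

Fix an integer $c\ge2$. A set of positions is a set of *hubs* if every bin contains at most one hub and at most $c$ other positions. Coloring outward, we can give color 0 to the hubs and colors $1,\ldots,c$ to the rest. A position $z$ is *flexible* if

- (a) every bin containing $z$ has at most $c$ positions, or
- (b) $z$ lies in exactly two bins, and each of them has a position that lies in no other bin.

**Lemma 2.2** *Let $z$ be flexible in an acyclic family of bins of size at most $c+1$. Then there are two colorings with colors $0,\ldots,c$ that differ only within the bins containing $z$, such that the second uses color 1 once less and color 2 once more than the first, and every other color equally often.*

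Proof. In case (a), give $z$ color 1, avoid color 2 in its bins, and continue outward. Then recolor $z$ with 2. In case (b), give $z$ color 2 and the two positions named in (b) color 1, and continue outward. Then exchange the colors 1 and 2 on these three positions. ∎

We now describe the modified rule, to which we refer as algorithm NW($q$), for $q\in\{0,1,\ldots,\infty\}$. Let $r>1$ and $\theta>0$. Put $c=m+1$ and $\delta=b\theta-1$, so that $0\le\delta<\theta$.

An *ordinary* bin takes what is left of the partly used position, if there is one, and then opens fresh positions until it holds the amount $r$. It has $m+1$ or $m+2$ positions. If it has $m+2$ positions and none of them is a hub, its last position becomes a hub.

Directly after creating a hub, we attach *pods* to it. A pod consists of $b$ bins, filled in order from $bm+1$ fresh positions and completed by the amount $\delta$ from the hub. We attach another pod as long as the hub has at least $\delta$ left, it has fewer than $q$ pods, and at least $b$ bins remain to be filled. Then we continue with ordinary bins.

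A pod never lacks fresh positions: the remaining supply is at least $br=bm+1+\delta$, and less than 1 of it is at the hub. Since $(b-1)\theta<1$, every bin of a pod has exactly $m+1$ positions other than the hub, and only the last bin contains the hub. Thus we obtain a set of hubs in the sense above, and the first position of each pod is flexible. The pattern is acyclic, because each ordinary bin and each pod meets the earlier bins in at most one position.

**Lemma 2.3** *Let $\delta>0$. Consider the ordinary bins that follow the pods of a hub, up to and including the one that creates the next hub. Let $f$ be the amount left at the hub after its pods; at the start of the algorithm take $f=0$.*

1. *There are at most $2b$ such bins. If there are $i$ of them, they open at least $im-1$ non-hub positions.*
2. *If $f<\delta$ and at least $b$ bins remain, there are exactly $b$ such bins. They open exactly $bm+1$ non-hub positions and a new hub.*

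Proof. Put $x_i=i\theta-f$. The first $i$ bins open $im+\lceil x_i\rceil\ge im$ positions. The first bin creates no hub, since it contains the old hub if $f>0$ and has $m+1$ positions if $f=0$. For $i\ge2$, bin $i$ creates a hub exactly when an integer lies strictly between $x_{i-1}$ and $x_i$.

As $b\theta>1$, some integer lies strictly between $x_1$ and $x_{b+1}$. Either it gives a hub, or it equals $x_i$ for some $i\le b$. In the latter case the next integer lies strictly between $x_{i+b-1}$ and $x_{i+b}$. This proves part 1. If $f<\delta$, then $0<x_1\le x_{b-1}<1<x_b<2$, which proves part 2. ∎

For a graph $X$ with at least one edge, let $\chi$ be its chromatic number, and let $s$ be the smallest size of a color class in any $\chi$-coloring. The *critical chromatic number* of $X$ is $\chi_{cr}(X)=(\chi-1)|X|/(|X|-s)\le\chi$. We use two known results.

- (Komlós [12]) For every $X$ and $\gamma>0$, every sufficiently large graph of order $N$ and minimum degree at least $(1-1/\chi_{cr}(X))N$ contains disjoint copies of $X$ that cover at least $(1-\gamma)N$ vertices.
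- (Kühn and Osthus [13]) Suppose that $\chi\ge3$, and that no integer greater than 1 divides all differences of class sizes in all $\chi$-colorings of $X$. Then there is a constant $C'$ such that every graph whose order $N$ is divisible by $|X|$, and whose minimum degree is at least $(1-1/\chi_{cr}(X))N+C'$, is covered by disjoint copies of $X$.

**Theorem 2.4** *For every non-harmonic rational $r>1$ there is a constant $C$ such that $\Delta^*_c(n,k)\ge\tau(n,k)-C$ whenever $n/k=r$.*

Proof. Fix a multiple $k_1$ of $b$ for which $n_1=rk_1$ is an integer, and run NW($\infty$) with $n_1$ positions and $k_1$ bins. By Lemma 2.3(2), the bins fall into groups of $b$, each of which is a pod or a run of ordinary bins, and each of which opens $bm+1$ non-hub positions. The last group is a pod, because an ordinary group leaves its new hub partly unused. So there is a flexible position, and there is a bin of size $m+2$.

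Let $X$ be the adjacency graph of this pattern. It has chromatic number $m+2$, and the hubs form a color class of size $n_1-k_1(m+1/b)$. Hence $1/\chi_{cr}(X)\ge\tau(n,k)/n$. In the two colorings of Lemma 2.2, the difference between the sizes of classes 1 and 0 changes by one. Therefore the theorem of Kühn and Osthus applies to $X$. Let $C_1=C'+n_1+1$.

Take an instance of conflict degree at most $\tau-C_1$. Let $p$ be the numerator of $r$ in lowest terms; it divides both $n$ and $n_1$. Embed fewer than $n_1/p$ disjoint copies of the north-west corner pattern on $p$ positions, so that the number $N$ of remaining supply nodes is divisible by $n_1$. This can be done outward, since each position has at most $m+1$ earlier neighbors and $(m+1)(\tau-C_1)\le n-2C_1$.

On the remaining nodes, the complement of the exclusionary set has minimum degree at least $N-1-\tau+C_1\ge(1-\tau/n)N+C'$. It is therefore covered by disjoint copies of $X$, each of which serves $k_1$ demand nodes. So we may take $C=C_1+1$. ∎

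## 3 Uniform TPESC with arbitrary exclusionary sets

In this section the sets $F_j$ may differ, and the ratio $r$ may vary with $n$. We begin with the case $r<1$, which follows quickly from the rainbow version of Dirac's theorem.

**Theorem 3.1** *If $3\le n<k$, then $\Delta^*(n,k)\ge\lfloor n/2\rfloor-1$.*

Proof. Joos and Kim [11] proved that any $n$ graphs of minimum degree at least $n/2$, on the same $n\ge3$ vertices, admit a Hamilton cycle with one edge from each graph. Apply this to the complements of $n$ of the sets $F_j$, and use the north-west corner rule along the cycle. As $r<1$, each bin is a single node or an edge of the cycle, and no edge occurs twice. Give each such edge to its own demand node, and distribute the other bins arbitrarily. ∎

For $r>1$, the proof of Theorem 2.4 no longer suffices. For instance, if $n$ and $k$ are coprime, every pattern is connected. We therefore cut the pattern into bounded pieces that are joined at single positions.

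A *link* is a set of positions with a nonempty acyclic family of bins on it, and with two distinct nonadjacent positions, its *entry* and *exit*, together called its *joints*. A *$(c,\sigma,P)$-chain* is the union of a sequence of links, in which the exit of each link is the entry of the next and no other positions are shared. We require that it has a set of hubs, and that every link $\Lambda$ satisfies:

- (L1) $\Lambda$ has $|\Lambda|\le P$ positions, and its bins have between 2 and $c+1$ positions;
- (L2) $\Lambda$ contains at most $\sigma(|\Lambda|-1)$ hubs;
- (L3) $\Lambda$ contains a flexible position that is not a joint and is not adjacent to a joint.

**Lemma 3.2** *For all $M>1$ and $0<\eta\le1/10$ there is a $P$ such that the following holds for large $n$ and $1<r\le M$. Some pattern is a $(c,\sigma,P)$-chain, where $2\le c\le M+1$, the number $\sigma\in[0,1)$ is an integer multiple of $\eta$, and $(1-\sigma)/c\ge\tau/n-2\eta$.*

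Proof. If $r\ge2$ is harmonic, put $c=m$ and $h=\theta$. Otherwise put $c=m+1$ and $h=\theta-1/b$. In both cases $(1-h/r)/c=\tau/n$.

For a pattern with bins $B_1,\ldots,B_k$, call $i$ a *cut* if $B_1\cup\dots\cup B_i$ and $B_{i+1}\cup\dots\cup B_k$ share at most one position. We construct an acyclic pattern with hubs and with bins of size at least 2, such that for a constant $K$ depending only on $\eta$:

1. any $t$ consecutive bins contain at most $(h+\eta)t+K$ hubs;
2. the indices of the bins containing any one position differ by at most $K$, and there is a cut among any $K$ consecutive indices;
3. any $K$ consecutive bins contain a flexible position.

*Case 1: $r\ge2$ is harmonic.* If $\theta=0$, take disjoint bins of size $m$ and no hubs. Otherwise $\theta=1/b$ and $b$ divides $k$. Choose $q\in\{\lceil1/\eta\rceil,\lceil1/\eta\rceil+1\}$ not divisible by $b$. Every bin gets one hub and $m$ other positions. Bins $B_i$ and $B_{i+1}$ are disjoint if $b$ divides $i$. If not, they share one non-hub position when $q$ divides $i$, and they share their hub otherwise. No further positions are identified.

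Each component of the incidence graph is a tree with $b$ bins and $bm+1$ positions. For $v\in B$, delete the edge $vB$, let $\beta$ be the number of bins on the side of $B$, and ship $\beta/b$ from $v$ to $B$. Every position ships 1, and every bin receives $m+1-(b-1)/b=r$. So this is a pattern.

Any $t$ consecutive bins contain at most $t/b+t/q+3$ hubs. Every position lies in at most $q$ consecutive bins, and every index is a cut. Of two consecutive multiples of $q$, one is not divisible by $b$. The non-hub position shared there is flexible by (b), since $m\ge2$.

*Case 2: $r$ is not as in Case 1, and $\delta=0$ or $b>1/\eta$.* Use NW(0). Every position lies in at most two consecutive bins, and every index is a cut. Bin $i$ has $m+2$ positions exactly when an integer lies strictly between $(i-1)\theta$ and $i\theta$. If $\delta=0$, this never happens, so there are no hubs and all positions are flexible.

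If $b>1/\eta$, it happens at most $\theta t+1$ times among $t$ consecutive bins, and $\theta<h+\eta$. Moreover $\theta<1/10$, so any ten consecutive bins include three consecutive bins of size $m+1$. The positions of the middle one are flexible by (a).

*Case 3: $r$ is not as in Case 1, $\delta>0$ and $b\le1/\eta$.* Use NW($q$) with $q=\lceil2/\eta\rceil$. There is a cut after every ordinary bin and after every pod, and the bins containing one position span at most $qb+2$ indices. This gives property 2.

A *round* consists of the pods of a hub and the subsequent ordinary bins, up to the creation of the next hub. By Lemma 2.3 it has at most $(q+2)b$ bins. Call a round *inner* if at least $b$ bins remain after it. Any $t$ consecutive bins consist of consecutive inner rounds and at most $3(q+2)b$ other bins.

Consider an inner round with $t_0$ bins. If its hub has less than $\delta$ left after the pods, the round opens exactly $t_0(m+1/b)$ non-hub positions. Otherwise it has $q$ pods, so $t_0\ge qb$, and by Lemma 2.3(1) it opens at least $t_0(m+1/b)-3$ of them. In both cases it opens at least $t_0(m+1/b-\eta)$ non-hub positions, and it uses them up.

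Now take $H$ consecutive inner rounds with $t$ bins in total. They also use up $H-1$ hubs. Hence $H-1+t(m+1/b-\eta)\le tr$, that is, $H\le(h+\eta)t+1$. This gives property 1.

For property 3, we show that every inner round contains a flexible position. This is clear if it has a pod. A hub gives less than $\theta$ to the bin that creates it, so in a round without pods we have $1-\theta<f<\delta<\theta$. This forces $b=2$. The round then consists of two bins, one containing the old hub and fresh positions $o_1,\ldots,o_{m+1}$, and one containing $o_{m+1},\ldots,o_{2m+1}$ and the new hub. As $o_1$ and $o_{2m+1}$ lie in one bin each, $o_{m+1}$ is flexible by (b).

*Forming the links.* Let $T=\lceil 10K/\eta\rceil$, and divide the bins at cuts into runs of between $T$ and $3T$ bins. At a chosen cut $i$, the joint is the shared position. If there is none, take any position of $B_i$ and add it to the next link as an isolated position. The first entry and the last exit are taken in $B_1$ and $B_k$.

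By properties 2 and 3 we obtain a sequence of links satisfying (L1) and (L3), with $P=\lceil3T(M+2)\rceil+1$. Let $\sigma$ be the least multiple of $\eta$ that is at least $h/r+3\eta$. Then $\sigma<1$ and $(1-\sigma)/c\ge\tau/n-2\eta$. A link with $t$ bins has at least $rt$ positions and at most $(h+\eta)t+K+1\le\sigma(rt-1)$ hubs, which is (L2). ∎

It remains to embed chains. The proof combines three known techniques: the shrinking random sets of iterative absorption [1], the use of small random parts on which many graphs agree [15], and the use of blow-ups of small random subgraphs [14].

**Lemma 3.3** *Let $c\ge2$, $0\le\sigma<1$, $P$ and $\varepsilon>0$ be fixed, and put $\alpha=(1-\sigma)/c$. If $n$ is large, every $(c,\sigma,P)$-chain with $n$ positions and $k$ bins can be embedded into any $k$ exclusionary sets on $n$ supply nodes with conflict degree at most $(\alpha-3\varepsilon)n$.*

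Proof. We have $\alpha\le1/2$, and we may assume $\varepsilon\le1/6$. Put $\gamma=\varepsilon/(120P)$ and $Q=\lceil1/\gamma\rceil$. Choose $L$, $\ell$ and $n$, in this order, each sufficiently large in terms of all earlier constants. An acyclic family of bins of size at least 2 has fewer bins than positions, so $n/P\le k<n$.

*Step 1: mapping a link greedily.* Suppose that the entry of a link, and possibly also its exit, has been mapped. The other positions can be ordered so that each has at most $c$ neighbors mapped before it. Indeed, if both joints are mapped and lie in the same component, first take the inner positions of the path between them. Each has at most $2\le c$ earlier neighbors. Then continue outward.

*Step 2: a random order.* Order $S$ and $D$ independently and uniformly at random. Divide $S$ into consecutive blocks $Y_0,\ldots,Y_t$, where $|Y_i|=2^i\ell$ for $i<t$ and $2^t\ell\le|Y_t|<3\cdot2^t\ell$. We want the following property, where $Y_{t+1}=\emptyset$.

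(G) For every $i$, every $v\in Y_i\cup Y_{i+1}$ and every $j$ among the first $2^{i+4}\ell$ demand nodes, $v$ conflicts at $j$ with at most $(\alpha-2\varepsilon)|Y_i|$ nodes of $Y_i$.

By Hoeffding's inequality for sampling without replacement [10], each pair $(v,j)$ fails with probability at most $\exp(-\varepsilon^22^i\ell)$. There are at most $112\cdot4^i\ell^2$ pairs for each $i$. So (G) holds with probability at least $1/2$.

Consider a tuple of $\ell$ distinct supply nodes and $\ell$ distinct demand nodes. Its *type* records which pairs of its supply nodes conflict at which of its demand nodes. Put $N=2\ell^3P+1$. Call the tuple *duplicable* if its $2\ell$ entries lie in pairwise disjoint sets of size $N$, such that every choice of one element from each set has the same type.

All but a fraction $o(1)$ of the tuples are duplicable. Otherwise, the non-duplicable tuples of some one type would form a $2\ell$-partite $2\ell$-uniform hypergraph of positive density. By a theorem of Erdős [6], such a hypergraph contains a complete $2\ell$-partite subhypergraph with parts of size $N$. The edges of that subhypergraph are duplicable, a contradiction.

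Fix suitable sets for every duplicable tuple in advance, and call the other elements of each set the *copies* of its entry. Let the *core* be the tuple formed by $Y_0$ and the first $\ell$ demand nodes $j_1,\ldots,j_\ell$. With probability $1-o(1)$, the core is duplicable and none of its boundedly many copies is among the first $\sqrt n$ elements of its order. Fix orders for which this and (G) hold.

*Step 3: the absorber.* A *folding* of some links sends their positions to $Y_0$, not necessarily injectively. Adjacent positions must go to distinct nodes that do not conflict at the demand node assigned to their bin. If the bins are assigned to $j_1,\ldots,j_\ell$, links can be folded greedily as in Step 1. Indeed, by (G), $c$ earlier neighbors rule out at most $(1-4\varepsilon)\ell+c<\ell$ nodes.

Let $H$ be the complement of $F_{j_1}$ on $Y_0$. By the same count, $H$ is connected and each of its edges lies in a clique of size $c+1$.

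The *absorber* consists of the last $2\ell^3$ links, and for the moment we assign all its bins to $j_1$. Its first, third, fifth, … links are pairwise disjoint. Distribute them over the ordered pairs $(u,v)$ with $uv\in H$, at least $\ell$ to each pair. Fold a link of the pair $(u,v)$ onto a $(c+1)$-clique containing $uv$, using the first coloring of Lemma 2.2, with color 1 sent to $u$ and color 2 to $v$. By (L3), switching to the second coloring leaves the joints in place. It lowers the number of positions sent to $u$ by one, and raises the number sent to $v$ by one. Fold the other links of the absorber greedily.

For each $v\in Y_0$, *reserve* as many copies of $v$ as there are positions of the absorber sent to $v$. Also reserve one copy of $j_1$ for each bin of the absorber. A block $Y_i$ containing a reserved node has size more than $\sqrt n/2$. Hence at most $\varepsilon|Y_i|/4$ nodes of any block are reserved.

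*Step 4: using up the blocks.* We now embed the links from the beginning of the chain, using unreserved nodes only, in stages $i=t,t-1,\ldots,1$. At the start of stage $i$ the following holds.

- An initial sequence of links is embedded, and the entry of the next link is mapped into $Y_i$.
- All unreserved nodes of $Y_{i+1},\ldots,Y_t$ are used, and no node of $Y_0,\ldots,Y_{i-1}$ is used. At most $\varepsilon|Y_i|/2$ nodes of $Y_i$ are used or reserved.
- The used demand nodes are the last unreserved ones in the order.

Initially, map the first entry to any unreserved node of $Y_t$.

The number of unmapped positions before the absorber equals the number of unused unreserved supply nodes, which is less than $2^{i+2}\ell$. So at most $2^{i+2}\ell$ unreserved demand nodes are unused. They lie among the first $2^{i+3}\ell$ demand nodes, since the boundedly many reserved ones come after the first $\sqrt n$. Thus (G) applies to them for both $Y_i$ and $Y_{i-1}$.

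Let $U$ be the set of unused unreserved nodes of $Y_i$, and let $u=|U|$. At each of these demand nodes, a node of $U$ has at most $(\alpha-3\varepsilon/2)u$ conflicts in $U$.

We plan the stage as follows. A *segment* is a union of $Q$ consecutive links. Take alternately one link and one segment, ending with a segment, as long as the segments have at most $(1-2\gamma)u$ positions in total. These positions will be mapped into $U$, leaving $w$ nodes of $U$, where $2\gamma u\le w\le3\gamma u$. Then take $w$ more links, whose exits will be mapped to these $w$ nodes, and one final link. All other new positions will be mapped into $Y_{i-1}$.

At most $5\gamma u$ planned links lie outside the segments. They need at most $5\gamma Pu\le\varepsilon|Y_{i-1}|/4$ nodes of $Y_{i-1}$. In particular, the plan does not reach the absorber. Let the *pool* consist of the last unused unreserved demand nodes, one for each planned bin. It has at most $2u$ elements. While we embed the segments, at least $w\ge2\gamma u$ of them remain unassigned.

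Choose $\lfloor u/L\rfloor$ disjoint parts of size $L$ in $U$ at random. Call a pair consisting of a part and a pool node $j$ *bad* if $F_j$ has a degree above $(\alpha-\varepsilon)L$ within that part. This has probability at most $L\exp(-\varepsilon^2L/2)\le\gamma^2/4$. So we can fix the parts such that at most a fraction $\gamma^2/4$ of the pairs is bad.

Suppose that at least a fraction $\gamma/2$ of the parts is still empty. At least a fraction $\gamma$ of the pool is unassigned. Hence some empty part is not bad for at least half of the unassigned pool nodes. As $\gamma u\ge L2^{L^2}$, there are $L$ of these whose exclusionary sets coincide on that part. On the part, the complement of this common set has minimum degree at least $(1-\alpha)L$.

By (L2), the adjacency graph $X$ of a segment has a $(c+1)$-coloring with a class of size at most $\sigma|X|$. Hence $\chi_{cr}(X)\le1/\alpha$, whether or not $X$ needs $c+1$ colors. By the theorem of Komlós, the part contains disjoint copies of $X$ covering at least $(1-\gamma)L$ nodes. These copies have fewer than $L$ bins in total, and we can assign those bins to the $L$ demand nodes just found.

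The segments fall into a number $R$ of isomorphism types that is bounded in terms of $Q$ and $P$. Embed them type by type in this way, one part at a time. This takes at most

$$
\frac{(1-2\gamma)u}{(1-\gamma)L}+R\le(1-\gamma/2)\lfloor u/L\rfloor
$$

parts, so the procedure never gets stuck.

Now map the exits of the $w$ links to the remaining nodes of $U$, and give the remaining pool nodes to the remaining planned bins. Complete all planned links outside the segments greedily in $Y_{i-1}$, as in Step 1. By (G), the earlier neighbors of a position rule out at most $(1-4\varepsilon)|Y_{i-1}|$ nodes, and at most $\varepsilon|Y_{i-1}|/2$ nodes are used or reserved. So a suitable node always exists. The exit of the final link lands in $Y_{i-1}$, and the three conditions above hold for $i-1$.

*Step 5: absorbing the rest.* Let $U_0$ be the set of unused nodes of $Y_0$; it is nonempty and has fewer than $\ell$ elements. The links that remain before the absorber have exactly $|U_0|$ positions besides their first entry and last exit. They therefore have at most $\ell$ bins, and the unused unreserved demand nodes are among $j_1,\ldots,j_\ell$. Assign these to the bins, and fold the links greedily between the two prescribed joints. Let $a(v)$ be the number of the $|U_0|$ new positions that are sent to $v$.

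We want to change the number of absorber positions sent to each $v$ by $\mathbf 1_{U_0}(v)-a(v)$. These changes sum to zero, and the positive ones sum to at most $\ell$. So they decompose into at most $\ell$ unit transfers along simple paths of $H$. Each ordered pair $(u,v)$ is needed at most $\ell$ times, and the switches of Step 3 carry out all transfers.

For each $v$, the number of folded positions that are sent to $v$ and not yet embedded now equals the number of reserved copies of $v$, plus one if $v\in U_0$. Map them bijectively to these nodes, and give the bins of the absorber to the reserved copies of $j_1$. Since the core is duplicable, this creates no conflict, and the embedding is complete. ∎

Combining the two lemmas gives the main result.

**Theorem 3.4** *For every $\varepsilon>0$ there is an $n_0$ such that every uniform instance of TPESC with $n\ge n_0$ supply nodes, $k$ demand nodes, and conflict degree at most $\tau(n,k)-\varepsilon n$ is feasible.*

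Proof. We may assume $\varepsilon<1$. For $r<1$, apply Theorem 3.1. For $r>1/\varepsilon$ we have $\tau\le k<\varepsilon n$, and there is nothing to prove. Otherwise apply Lemma 3.2 with $M=1/\varepsilon$ and $\eta=\min(\varepsilon/3,1/10)$. It gives a pattern that is a $(c,\sigma,P)$-chain, and the conflict degree is at most $((1-\sigma)/c-\eta)n$. Only finitely many pairs $(c,\sigma)$ can occur. So for $n\ge n_0(\varepsilon)$, Lemma 3.3, applied with $\eta/3$ in place of $\varepsilon$, embeds the pattern. ∎
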